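# A short proof of the Argyros–Hilout theorem on generalized equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Argyros and Hilout [2] proved a Kantorovich-type theorem for the inclusion $f(u)+g(u)\ni 0$ in a Hilbert space, where $g$ is maximal monotone and $f'$ satisfies a Lipschitz and a center-Lipschitz condition. Assuming coercivity and a small residual at the starting point, it gives a locally unique solution and error bounds for the generalized Newton method. The bounds are quadratic when the smallness condition is strict.

We give a short proof under the same hypotheses, with two misprinted radii corrected. All the estimates for the majorizing sequence come from one two-line induction. One monotonicity inequality then controls the Newton steps, the location of the solution and its uniqueness.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is a closed convex set whose interior $D$ is not empty. The map $f\colon C\to H$ is continuous, and has a Fréchet derivative on $D$. The set-valued operator $g$ on $H$ is maximal monotone, and $\alpha\ge0$ is a constant for which

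$$
(y_2-y_1,\,x_2-x_1)\ge\alpha\,\|x_2-x_1\|^2\qquad\text{whenever } y_1\in g(x_1),\ y_2\in g(x_2). \tag{1.1}
$$

We write $U(x,s)$ and $\overline U(x,s)$ for the open and closed balls of center $x$ and radius $s$.

The problem is to find $u\in C$ with

$$
f(u)+g(u)\ni0. \tag{1.2}
$$

Variational inequalities are the case in which $g$ is the subdifferential of a proper lower semicontinuous convex function. The generalized Newton method (GNM), which goes back to Josephy [6], linearizes $f$ and leaves $g$ unchanged:

$$
f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})\ni0\qquad(m\ge0). \tag{1.3}
$$

Uko [11] extended Kantorovich's theorem [7] to this iteration. Argyros [1] weakened the Kantorovich hypothesis for equations by also using a center-Lipschitz constant, and Uko and Argyros [12] carried this over to (1.2) with linear error bounds. Argyros and Hilout [2, Theorem 2.1] then obtained quadratic bounds. Theirs is the theorem proved here.

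For equations, simplified proofs of Kantorovich's theorem were given by Ferreira and Svaiter [5] and by Argyros and Ren [4]. Silva [10] treated (1.2) by majorant functions. The Lipschitz results of [5] and [10] use the classical hypothesis, which reads $2L\eta\le1$ in the notation below and is more restrictive than that of [2] when $L_0<L$.

The proof in [2] imports the convergence and linear decay of the majorizing sequence from [1]. It reaches the quadratic bound through two further inductions, each involving inequalities between radicals. Its operator part uses four monotonicity computations, two degenerate cases and a second scalar sequence.

Our simplification is to write the two Lipschitz constants as $L=2K\rho^2$ and $L_0=K(1-\rho)$, and to put the bound $1-L_0t_k\ge\rho^k$ into the induction hypothesis. Convergence, the linear bound and the quadratic bound then come out together. The operator part needs one inequality and one induction. Beyond elementary calculus, we use only Minty's theorem and Banach's contraction principle.

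Several ingredients are borrowed. The convergence condition and the ratio $\rho$ come from [1, 2, 12]. For $L_0=L$, the scalar induction is a form of Kantorovich's classical recurrence argument. Newton steps are estimated by monotonicity as in [2, 11, 12], and a residual bound is propagated as in [5]. Averaging $f'$ along a segment is a standard route to uniqueness, also used in [2]. The contraction in Lemma 2.2 is the usual one from the theory of variational inequalities [8].

## 2 Semilocal convergence of (GNM)

We begin with the majorizing sequence. The convention $0^0=1$ is in force.

**Lemma 2.1.** *Let $0\le L_0\le L$ and $\eta\ge0$. Put*

$$
S=\sqrt{L^2+8L_0L},\qquad K=\frac{L+4L_0+S}{4},\qquad \rho=\frac{2L}{L+S},
$$

*with $\rho=1$ if $L=0$. Assume that*

$$
q:=K\eta\le1,\qquad\text{with } q<1 \text{ if } L_0=0. \tag{2.1}
$$

*Let $\ell_0=L_0$ and $\ell_k=L$ for $k\ge1$, and set*

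$$
t_0=0,\quad d_0=\eta,\qquad t_{k+1}=t_k+d_k,\quad d_{k+1}=\frac{\ell_k\,d_k^2}{2(1-L_0t_{k+1})}. \tag{2.2}
$$

*Then $\{t_k\}$ is well defined, nondecreasing and convergent to a finite limit $t^\star$. For every $k\ge0$ we have $L_0t_k<1$ and*

$$
d_{k+1}\le\rho\,d_k,\qquad d_k\le\rho^kq^{2^k-1}\eta,\qquad t^\star-t_k\le\frac{\rho^kq^{2^k-1}\eta}{1-\rho\,q^{2^k}}. \tag{2.3}
$$

**Proof.** We have

$$
L=2K\rho^2,\qquad L_0=K(1-\rho). \tag{2.4}
$$

This is trivial if $L=0$. Otherwise $(L+S)^2=8LK$, which gives the first identity and also $K\rho=(L+S)/4=K-L_0$. Moreover $0<\rho\le1$, with $\rho<1$ when $L_0>0$. Thus $\rho q<1$ by (2.1).

We show by induction that

$$
1-L_0t_k\ge\rho^k,\qquad 0\le d_k\le\rho^kq^{2^k-1}\eta. \tag{2.5}
$$

The case $k=0$ is clear. If (2.5) holds for $k$, then $Kd_k\le\rho^kq^{2^k}\le\rho^k$, and (2.4) gives

$$
1-L_0t_{k+1}=(1-L_0t_k)-(1-\rho)Kd_k\ \ge\ \rho^k-(1-\rho)\rho^k=\rho^{k+1},
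$$

$$
0\le d_{k+1}\le\frac{\rho^2Kd_k^2}{\rho^{k+1}}\le\rho\,q^{2^k}d_k\le\rho^{k+1}q^{2^{k+1}-1}\eta .
$$

This proves (2.5). The last line also shows that $d_{j+1}\le\rho q^{2^k}d_j$ for all $j\ge k$. Summing a geometric series, we get $\sum_{j\ge k}d_j\le d_k/(1-\rho q^{2^k})$. Convergence and (2.3) follow. $\Diamond$

The next lemma is standard, and we include its proof. It uses Minty's theorem [9]: *if $g$ is maximal monotone on a real Hilbert space and $\lambda>0$, then $I+\lambda g$ is surjective.*

**Lemma 2.2.** *Let $\mu\in\mathbb R$, and let $A$ be a bounded linear operator on $H$ with $(Ah,h)\ge(\mu-\alpha)\|h\|^2$ for all $h\in H$. Then*

$$
\mu\,\|x_2-x_1\|\le\|A(x_2-x_1)+y_2-y_1\|\qquad\text{whenever } y_1\in g(x_1),\ y_2\in g(x_2). \tag{2.6}
$$

*If $\mu>0$, then for each $w\in H$ there is exactly one $z$ with $Az+g(z)\ni w$.*

**Proof.** With $h=x_2-x_1$, (1.1) gives $(Ah+y_2-y_1,h)\ge\mu\|h\|^2$. The Cauchy–Schwarz inequality yields (2.6), and hence uniqueness when $\mu>0$.

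For existence, choose $\lambda>0$ with $\lambda\|A\|^2<2\mu$. By Minty's theorem and (2.6) for the operator $I/\lambda$, the resolvent $J=(I+\lambda g)^{-1}$ is a single-valued map on $H$ with Lipschitz constant $1/(1+\lambda\alpha)$. Therefore $\Phi(z)=J(z-\lambda Az+\lambda w)$ satisfies

$$
\|\Phi(z)-\Phi(z')\|^2\le\frac{1+2\lambda\alpha-2\lambda\mu+\lambda^2\|A\|^2}{(1+\lambda\alpha)^2}\,\|z-z'\|^2 .
$$

The factor is less than $1$, so $\Phi$ has a fixed point $z$. For this point, $Az+g(z)\ni w$. $\Diamond$

We can now state and prove the theorem of [2].

**Theorem 2.1.** *Let $f$ and $g$ be as in Section 1, and let $u_0\in D$ and $v_0\in g(u_0)$. Suppose that, for constants $b\ge0$, $c_0>-\alpha$ and $M\ge M_0\ge0$,*

$$
\|f(u_0)+v_0\|\le b,\qquad (f'(u_0)h,h)\ge c_0\|h\|^2\quad(h\in H), \tag{2.7}
$$

$$
\|f'(x)-f'(y)\|\le M\|x-y\|\qquad(x,y\in D), \tag{2.8}
$$

$$
\|f'(x)-f'(u_0)\|\le M_0\|x-u_0\|\qquad(x\in D). \tag{2.9}
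$$

*Put $c=c_0+\alpha$, $\eta=b/c$, $L=M/c$ and $L_0=M_0/c$. Assume (2.1) and $\overline U(u_0,t^\star)\subseteq D$, where $\{t_k\}$ and $t^\star$ are as in Lemma 2.1. Define*

$$
r=\frac{2\eta}{1+\sqrt{1-2L_0\eta}},\qquad R=\frac2{L_0}-r\quad(R=\infty\text{ if }L_0=0). \tag{2.10}
$$

*Then the iterates (1.3) exist, are unique, and converge to a solution $u\in\overline U(u_0,r)\cap\overline U(u_0,t^\star)$ of (1.2). For all $m\ge0$,*

$$
\|u_{m+1}-u_m\|\le t_{m+1}-t_m,\qquad\|u_m-u_0\|\le t_m,\qquad\|u-u_m\|\le t^\star-t_m, \tag{2.11}
$$

*and the bounds (2.3) hold.*

*No other solution of (1.2) lies in $\overline U(u_0,r)$, in $\overline U(u_0,t^\star)$ or in $U(u_0,R)$. In particular, no other solution lies in $\overline U(u_0,T)$ if $T\ge0$ and $M_0(r+T)<2c$.*

**Proof.** Since $L\ge L_0$, we have $S\ge3L_0$ and $K\ge2L_0$. Hence $2L_0\eta\le1$, and $r$ is well defined. From (2.10) and Lemma 2.1,

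$$
r-\tfrac12L_0r^2=\eta,\qquad L_0r\le1,\qquad L_0t^\star\le1. \tag{2.12}
$$

From (2.7) and (2.9),

$$
(f'(x)h,h)\ge\big[c\,(1-L_0\|x-u_0\|)-\alpha\big]\,\|h\|^2\qquad(x\in D,\ h\in H). \tag{2.13}
$$

*Convergence.* Put $\mu_m=c(1-L_0t_m)\in(0,c]$. We construct inductively the iterate $u_m$ and a vector $v_m\in g(u_m)$ such that

$$
\|u_m-u_0\|\le t_m,\qquad\|f(u_m)+v_m\|\le\mu_md_m. \tag{2.14}
$$

For $m=0$ this follows from (2.7). Suppose it holds for $m$. Then $u_m\in D$, and by (2.13), Lemma 2.2 applies with $A=f'(u_m)$ and $\mu=\mu_m$. So (1.3) has exactly one solution $u_{m+1}$. Set

$$
h=u_{m+1}-u_m,\qquad v_{m+1}=-f(u_m)-Ah\in g(u_{m+1}).
$$

By (2.6),

$$
\mu_m\|h\|\le\|Ah+v_{m+1}-v_m\|=\|f(u_m)+v_m\|\le\mu_md_m .
$$

Thus $\|h\|\le d_m$ and $\|u_{m+1}-u_0\|\le t_{m+1}$. The segment from $u_m$ to $u_{m+1}$ therefore lies in $\overline U(u_0,t^\star)\subseteq D$. Using (2.9) if $m=0$ and (2.8) otherwise, we get

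$$
\|f(u_{m+1})+v_{m+1}\|=\Big\|\int_0^1\big[f'(u_m+sh)-f'(u_m)\big]h\,ds\Big\|\le\frac{c\,\ell_m}{2}\,d_m^2=\mu_{m+1}d_{m+1}.
$$

The induction is complete.

Since $\sum d_m=t^\star$, the iterates converge to some $u\in\overline U(u_0,t^\star)$, and (2.11) holds. By (2.14), $v_m\to-f(u)$. Passing to the limit in $(v_m-y,u_m-x)\ge0$ gives $(-f(u)-y,u-x)\ge0$ whenever $y\in g(x)$. By maximality, $-f(u)\in g(u)$, so $u$ solves (1.2).

*Location and uniqueness.* Let $x\in C$ and $y\in g(x)$. Since $u$ is interior to the convex set $C$, the points $x_s=u+s(x-u)$ with $0\le s<1$ lie in $D$. Along them $f'$ is bounded and continuous, so we may set

$$
A=\int_0^1f'(x_s)\,ds,\qquad\sigma(x)=\int_0^1\|x_s-u_0\|\,ds .
$$

As $f$ is continuous on $C$, we have $A(x-u)=f(x)-f(u)$. Integrating (2.13) shows that (2.6) holds with $\mu=c(1-L_0\sigma(x))$. Applied to $-f(u)\in g(u)$ and $y\in g(x)$, it reads

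$$
c\,\big(1-L_0\sigma(x)\big)\,\|x-u\|\le\|f(x)+y\|. \tag{2.15}
$$

First take $x=u_0$ and $y=v_0$, and write $e=\|u-u_0\|\le t^\star$. Then $\sigma(u_0)=e/2$, so

$$
e-\tfrac12L_0e^2\le\eta=r-\tfrac12L_0r^2 .
$$

The function $t-\frac12L_0t^2$ is strictly increasing on $\{t\ge0: L_0t\le1\}$, and this interval contains $e$ and $r$ by (2.12). Hence $e\le r$.

Next let $x\ne u$ be a solution, and take $y=-f(x)$. Then (2.15) gives $L_0\sigma(x)\ge1$. So $L_0>0$ and, by the triangle inequality,

$$
\frac2{L_0}\le2\sigma(x)\le r+\|x-u_0\|,
$$

that is, $\|x-u_0\|\ge R$. We also have $\|x-u_0\|>1/L_0$. Otherwise, for $0<s<1$,

$$
\|x_s-u_0\|^2=(1-s)e^2+s\|x-u_0\|^2-s(1-s)\|x-u\|^2<L_0^{-2},
$$

which would give $L_0\sigma(x)<1$. By (2.12), $x$ thus lies outside $\overline U(u_0,r)$ and $\overline U(u_0,t^\star)$. Finally, the condition $M_0(r+T)<2c$ says exactly that $T<R$. $\Diamond$

**Remark 2.1 (comparison with the statement in [2]).** In the notation of [2], $K=2\overline L$, $\rho=\delta/2$ and $q=2q_0$. So (2.1) is the hypothesis [2, (2.8)], and (2.2) is the sequence [2, (2.10)]. The first two bounds in (2.3) give [2, (2.14), (2.15)]. The third implies [2, (2.16)], where the denominator is $1-q^{2^k}$.

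The radii are printed in [2] as

$$
\frac{2\eta}{1+\sqrt{c-2M_0\eta}}\qquad\text{and}\qquad\frac{2c}{M_0-r}.
$$

These are misprints: the proof there uses $r$ and $R$ as the roots of $M_0t^2-2ct+2b=0$, which are the numbers (2.10). Example 1 shows that both corrections are necessary.

**Remark 2.2 (a weaker hypothesis).** The same argument covers the weaker condition that Argyros and Hilout later found for equations [3]. Let $L_0>0$, and replace (2.1) by

$$
\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\,\eta\le4 .
$$

Since $8K=(\sqrt L+\sqrt{L+8L_0})^2$, this says that $(L_0+\sqrt{KL_0/2})\,\eta\le1$. In particular $2L_0\eta\le1$.

Under the substitution $\tau_k=(t_{k+1}-\eta)/(1-L_0\eta)$, the recursion (2.2) keeps its form, with every $\ell_k$ equal to $L$ and first increment $\eta'=L_0\eta^2/(2(1-L_0\eta)^2)$. Here $K\eta'\le1$, and the proof of Lemma 2.1 used only $0\le\ell_k\le L$. So $\{t_k\}$ is again nondecreasing and convergent, with $L_0t_k<1$. The proof of Theorem 2.1 then gives all its conclusions except the explicit bounds (2.3).

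We end with an example showing that the radii (2.10) are attained.

**Example 1.** Let $c>0$, and let $L\ge L_0>0$ and $\eta>0$ satisfy (2.1). Take $H=C=\mathbb R$, $g=0$, $\alpha=0$, $u_0=v_0=0$ and

$$
f(x)=c\,\big(x-\tfrac12L_0x^2-\eta\big).
$$

The hypotheses of Theorem 2.1 hold with $c_0=c$, $b=c\eta$, $M_0=cL_0$ and $M=cL$. The zeros of $f$ are exactly $r$ and $R$, so neither radius can be improved. The theorem, applied to this $f$, also shows that $r\le t^\star$.

Let $L=L_0=1$ and $\eta=3/8$, so that the zeros are $1/2$ and $3/2$. For $c=4$, the first radius printed in [2] equals $3/8$, and that ball contains no solution. For $c=1$, the second printed radius equals $4$, and that ball contains both.

Finally, let $L=L_0=1$ and $\eta=1/2$. Then $t_k=1-2^{-k}$ and $r=R=t^\star=1$. The auxiliary inequality $L_0t^\star<1$ of [2, (2.13)], used there in the proof of the theorem, fails at this endpoint. The proof above needs only $L_0t^\star\le1$, so it includes this case.

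## References

[1] ARGYROS, I.K., *A unifying local–semilocal convergence analysis and applications for two-point Newton-like methods in Banach space*, J. Math. Anal. Appl., 298 (2004), 374–397.

[2] ARGYROS, I.K., HILOUT, S., *On the solution of generalized equations and variational inequalities*, CUBO, 13 (2011), no. 1, doi:10.4067/S0719-06462011000100004.

[3] ARGYROS, I.K., HILOUT, S., *Weaker conditions for the convergence of Newton's method*, J. Complexity, 28 (2012), 364–387.

[4] ARGYROS, I.K., REN, H., *A simplified proof of the Kantorovich theorem for solving equations using telescopic series*, J. Numer. Anal. Approx. Theory, 44 (2015), no. 2, doi:10.33993/jnaat442-1084.

[5] FERREIRA, O.P., SVAITER, B.F., *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[6] JOSEPHY, N.H., *Newton's method for generalized equations*, Technical Report No. 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.

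[7] KANTOROVICH, L.V., *On Newton's method for functional equations* (Russian), Dokl. Akad. Nauk SSSR, 59 (1948), 1237–1240.

[8] LIONS, J.-L., STAMPACCHIA, G., *Variational inequalities*, Comm. Pure Appl. Math., 20 (1967), 493–519.

[9] MINTY, G.J., *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), 341–346.

[10] SILVA, G.N., *On the Kantorovich's theorem for Newton's method for solving generalized equations under the majorant condition*, arXiv:1603.04782.

[11] UKO, L.U., *Generalized equations and the generalized Newton method*, Math. Programming, 73 (1996), 251–268.

[12] UKO, L.U., ARGYROS, I.K., *Generalized equations, variational inequalities and a weak Kantorovich theorem*, Numer. Algorithms (2009), doi:10.1007/s11075-009-9275-2.
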